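# Limits on climbing turns of long close formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks where the leader of a long echelon may change altitude when each of $N$ followers has a slot fixed in its predecessor's wind frame. The model is kinematic, and the cost is the total integrated squared slot error and acceleration. Velocities lie in a fixed compact convex envelope in which headings differ by less than $90^\circ$ and no aircraft descends. Under these restrictions, any fixed climbing turn toward the echelon costs at least order $N^2$, whatever the controller, communication or preview. For a single turn at constant spacing, in an envelope that allows a specified speed reduction, we find the sharp length of level flight that brings the cost down to $O(N)$. For identical linearized followers, the best possible amplification has order $\sqrt N$ in every straight, nonvertical climb or descent. A constant time headway produces both growth rates even in level flight. With a modified slot, the best linear gain is bounded and the single climbing turn costs $O(N)$.

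## Nomenclature

| Symbol | Meaning |
|---|---|
| $p_k,u_k,a_k,e_k$ | Position, velocity, acceleration and slot error of aircraft $k$ |
| $V,\gamma,\chi,\mu$ | Speed, flight path angle, heading and bank angle |
| $\mathbf t,\mathbf b,\mathbf n$ | Axes of the wind frame at zero bank |
| $\mathbf h,\mathbf z$ | Horizontal heading vector and upward unit vector |
| $\ell,r$ | Streamwise and lateral spacing |
| $W=Nr$ | Formation width |
| $\mathcal E,J$ | Velocity envelope and cost |
| $D,\Delta$ | Signed distance to the leader's ground track, and disk defect |
| $H,\Gamma_N$ | Headway matrix and string gain |

## I. Introduction

An aircraft saves energy by flying in the upwash behind and beside another, as birds do [1]. The best position, or slot, is attached to the wake and turns with the aircraft ahead. Zhang and Liu [2] therefore fix the slot in the leader's wind frame. They track it through a descending turn with two aircraft and suggest extending the design to larger formations. This raises a question about the slot itself: where along its route may the leader of a long echelon change altitude?

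Two lines of work bear on the question. The first is string stability, which concerns the growth of disturbances along a chain. Impossibility theorems cover linear controllers with limited information [3, 4] and homogeneous nonlinear discrete-time controllers with local relative measurements [5]. Recent ones cover lateral control with onboard sensing [6]. These theorems restrict what the vehicles know, and the usual remedies are communication or a time headway [7]. Riehl et al. [8] obtain string stable aircraft formations near level flight, with an offset that does not rotate with the predecessor.

The second line is geometric. Planar formations can be flown along parallel curves, subject to curvature and speed limits [9, 10]. He et al. [11] give feasibility conditions for rigid formations of fixed-wing aircraft in three dimensions. Such conditions concern a prescribed pattern. They do not say what can be achieved when followers may briefly leave their slots.

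In this paper, we find an obstruction that survives complete information and arbitrary follower trajectories within the envelope. In steady straight flight the wing line is horizontal. The last aircraft must therefore reach each altitude within a distance $W$ of the place where the leader reached it. Its ground track must also stay a distance $W$ from the leader's whole ground track. Inside a corner these requirements conflict, for the same reason that a wide staircase needs a landing. The results are as follows.

1. For bounded velocities, headings less than $90^\circ$ apart and no descent, Theorem 1 bounds the cost of climbing at any point where a disk of radius $W$ does not fit against the ground track. A fixed climbing turn toward the echelon then costs at least order $N^2$.
2. For one turn through $2\phi$ at constant spacing, with $r\tan\phi<\ell$ and enough speed range, Theorem 2 shows that this disk condition is sharp. With a level distance $\lambda W$ on each side of the turn, the least cost is $\Theta(N^2)$ for $\lambda<\tan\phi$ and $O(N)$ for $\lambda\ge\tan\phi$.
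3. For identical linearized followers, Theorem 3 determines the best string gain for every nondecreasing spacing law $\ell(V)$. It gives the exact value when the gain is bounded and the exact order otherwise.

Several tools are classical. Treating a chain as a continuum goes back to traffic theory [12], and the disk condition is a one-sided form of Federer's reach [13]. Lemma 1 adapts stability arguments for difference schemes [14] and the resolvent formula for semigroups [15].

Section II states the matrix lemma and Section III formulates the problem. The main results are in Section IV, followed by an example and conclusions. The lemmas are proved in the appendices.

## II. Preliminaries

Units of length and time are fixed. The letters $c$ and $C$ denote positive constants independent of $N$. For a signal, $\|\cdot\|$ is the $L_2(\mathbb R)$ norm. For a matrix it is the spectral norm, and $\|G\|_\infty=\sup_\omega\|G(i\omega)\|$.

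**Definition 1.** Let $H$ be a real $m\times m$ matrix. A transfer matrix $G$ is *admissible* for $H$ if it is bounded and analytic on some half-plane $\operatorname{Re}s>-\epsilon$ with $\epsilon>0$, is real for real $s$, and satisfies
$$G(s)=I-sH+O(s^2).$$
Its *string gain* is $\Gamma_N(G)=\max_{1\le k\le N}\|G^k\|_\infty$.

**Lemma 1.** Suppose that the eigenvalues of $H$ are real and nonnegative, and that $0$ is semisimple if it is an eigenvalue. Let $j$ be the size of the largest Jordan block, and let $G_*=(I+sH)^{-1}$.

1. If $j=1$, the minimum of $\sup_N\Gamma_N(G)$ over admissible $G$ is $\sup_{\theta\in\mathbb R}\|e^{i\theta H}\|$. It is attained by $G_*$.
2. If $j\ge2$, every admissible $G$ satisfies $\Gamma_N(G)\ge c_GN^{(j-1)/2}$ for some $c_G>0$. Moreover, $\Gamma_N(G_*)\le CN^{(j-1)/2}$.

## III. Formulation of the echelon problem

Aircraft $0$ leads aircraft $1,\dots,N$ in still air. Each has a trajectory $p_k:\mathbb R\to\mathbb R^3$, with locally absolutely continuous velocity $u_k$ and acceleration $a_k$. For a nonvertical velocity $u=V\mathbf t$, write
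$$\mathbf h=(\cos\chi,\sin\chi,0),\qquad \mathbf b=(-\sin\chi,\cos\chi,0),$$
$$\mathbf t=\mathbf h\cos\gamma+\mathbf z\sin\gamma,\qquad \mathbf n=\mathbf t\times\mathbf b .$$
In steady straight flight, the slot of [2] is displaced from the predecessor by
$$f(u)=-\ell(V)\,\mathbf t+r\,\mathbf b,\qquad r>0. \tag{1}$$
The spacing $\ell$ is constant in [2]. Here it may be any positive, nondecreasing $C^1$ function, including the constant time headway $\ell=\tau V$. The echelon extends in the direction $\mathbf b$, so a turn *toward the echelon* increases $\chi$.

During a maneuver the wind frame also banks. In coordinated flight with positive lift, its lift axis $\mathbf n^\mu$ points along $g\cos\gamma\,\mathbf n+a^\perp$, where $a^\perp$ is the part of $a$ normal to $\mathbf t$. The wing axis $\mathbf b^\mu=\mathbf n^\mu\times\mathbf t$ therefore satisfies
$$|\mathbf b^\mu-\mathbf b|\le \frac{2|a|}{g\cos\gamma}. \tag{2}$$
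If the lift vanishes, (2) holds for every bank angle. No other property of the bank angle is used. The slot errors and the cost are
$$e_k=p_k-p_{k-1}-f(u_{k-1})-r(\mathbf b^\mu_{k-1}-\mathbf b_{k-1}),\qquad
J=\sum_{k=1}^N\|e_k\|^2+\sum_{k=0}^N\|a_k\|^2. \tag{3}$$
An $L_2$ bound on each aircraft that is uniform in $N$ would give $J=O(N)$.

**Assumption 1.** All velocities lie in a compact convex set $\mathcal E$ independent of $N$. The horizontal parts of any two members of $\mathcal E$ have positive inner product.

**Assumption 2.** No aircraft descends: $\mathbf z\cdot u\ge0$ on $\mathcal E$.

For a given leader trajectory, $J_N^*$ is the infimum of $J$ over all follower trajectories with velocities in $\mathcal E$. Causality is not required, so lower bounds on $J_N^*$ apply to every controller that respects the envelope. By (2), removing the bank term from (3) changes $J$ by at most a constant factor. Reflection in a horizontal plane thus gives each result below with climb and descent exchanged.

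Join neighboring aircraft by segments:
$$P(\kappa,t)=(k-\kappa)p_{k-1}(t)+(\kappa-k+1)p_k(t),\qquad k-1\le\kappa\le k .$$
By convexity, each intermediate path has velocity $U=\partial_tP\in\mathcal E$.

**Lemma 2.** Let Assumption 1 hold and let $J<\infty$. The following statements hold with $C$ depending only on $\mathcal E,\ell,r,g$.

1. $\partial_\kappa P=f(U)+\rho$, where $\iint|\rho|^2\,dt\,d\kappa\le CJ$.
2. Let $\xi$ be an affine function on $\mathbb R^3$ with unit gradient $\nu$. Let $\psi$ be smooth and bounded, and let $F$ be smooth with $|\nabla F|\le1$. Suppose that $F\psi(\xi)$ is supported between two planes a distance $L$ apart, both normal to $\mathbf h(u)$ for some $u\in\mathcal E$. Put $M(\kappa)=\int F\,\psi(\xi)\,\nu\cdot U\,dt$, with $F$ and $\xi$ evaluated at $P$. Then
$$M(N)-M(0)=r\iint\psi(\xi)\big[(\nabla F\cdot\mathbf b)(\nu\cdot U)-(\nu\cdot\mathbf b)(\nabla F\cdot U)\big]\,dt\,d\kappa+R, \tag{4}$$
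where $\mathbf b=\mathbf b(U)$ and $|R|\le C\sup|\psi|\sqrt{NLJ}$.

## IV. Limits on altitude changes

### A. Arbitrary routes and controllers

Under Assumption 1, the leader's ground track is a $C^1$ graph over a whole line. Let $D$ be the signed distance to it, positive on the echelon side. This function is 1-Lipschitz. For a point $A$ of the track, define the *disk defect*
$$\Delta(A)=W-\max_{|Q-A|\le W}D(Q)\in[0,W],$$
where $Q$ ranges over ground points. The defect is zero exactly when the open disk of radius $W$, tangent at $A$ on the echelon side, misses the track.

**Theorem 1.** Let Assumption 1 hold. Let $A$ be the leader's ground position at time $t_A$, and put $\Delta=\Delta(A)$.

1. If Assumption 2 holds and the leader's climb rate is at least $w>0$ for $|t-t_A|\le\sigma$, then
$$J\ge c\,\frac{w^2\Delta^2\min\{\Delta,\sigma\}^2}{N^2}.$$
2. If $\ell(V)=\tau V$, then $J\ge c\,\Delta^3/N$, whether or not the leader climbs.

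The constant $c$ depends only on $\mathcal E,\ell,r,g$.

*Proof.* We may assume $J<\infty$ and $\Delta,\sigma>0$. For $\eta>0$, let $\psi_\eta\le1/\eta$ be a smooth probability density supported in $(-\eta,\eta)$. Fix $0<\delta\le W$, with $\delta\le\sigma$ in case 1.

*Step 1: the last ground track is everywhere far from the first.* Let $Q$ be any point of ground track $N$, and let $A'$ be a nearest point of the leader's ground track. Denote the leader's horizontal axes there by $\mathbf h',\mathbf b'$. Then $Q=A'+D(Q)\mathbf b'$.

Apply (4) with
$$\xi(p)=\mathbf h'\cdot(p-A'),\qquad F(p)=\mathbf b'\cdot(p-A'),\qquad\psi=\psi_\delta,\qquad L=2\delta .$$
Assumption 1 gives $\mathbf h'\cdot U\ge c$. Each path therefore crosses the slab $|\xi|<\delta$ once, in time at most $C\delta$, and $\psi(\xi)\,\mathbf h'\cdot U\,dt$ is a probability measure on it. Hence $|M(0)|\le C\delta$ and $|M(N)-D(Q)|\le C\delta$.

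Write the horizontal part of $U$ as $v(\mathbf h'\cos\theta+\mathbf b'\sin\theta)$. Then $\mathbf b=-\mathbf h'\sin\theta+\mathbf b'\cos\theta$, and the bracket in (4) is
$$v\cos^2\theta+v\sin^2\theta=v\ge\mathbf h'\cdot U.$$
The main term of (4) is thus at least $rN=W$, which gives
$$D(Q)\ge W-C\delta-C\sqrt{NJ/\delta}. \tag{5}$$

*Step 2: the last ground track passes near $A$.* Consider case 1. Mollify the ground function $-(2W-|Q-A|)^+$ at scale $\delta$, and regard the result $F$ as a function on $\mathbb R^3$. It differs from the original by at most $\delta$, satisfies $|\nabla F|\le1$, and vanishes beyond ground distance $3W$ from $A$. Apply (4) with
$$\xi(p)=\mathbf z\cdot(p-p_0(t_A)),\qquad \psi=\psi_{w\delta},\qquad L=6W .$$

By Assumption 2, the measure $\psi(\xi)\,\mathbf z\cdot U\,dt$ is nonnegative and has mass at most one on each path. On the leader's path it has mass one and is supported in $|t-t_A|\le\delta$. Hence $M(0)\le-2W+C\delta$.

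Since $\mathbf z\cdot\mathbf b=0$, the bracket in (4) is at most $\mathbf z\cdot U$, so the main term is at most $W$. It follows that
$$M(N)\le-W+E-\delta,\qquad E=C\delta+\frac{CN\sqrt J}{w\delta}. \tag{6}$$
Suppose that $E<W$. The bound on $M(N)$ is then negative and the mass is at most one, so $F\le-W+E-\delta$ at some point of track $N$. Its ground position $Q$ satisfies
$$|Q-A|\le W+E. \tag{7}$$

In case 2 we have $f(U)=-\tau U+r\mathbf b$, and Lemma 2 gives
$$\frac{d}{d\kappa}P(\kappa,t_A+s+\kappa\tau)=r\mathbf b+\rho .$$
By the Cauchy–Schwarz inequality, the mean of $\int_0^N|\rho|\,d\kappa$ over these lines with $|s|<\delta$ is at most $C\sqrt{NJ/\delta}$. Integrating along a line that does not exceed the mean gives (7) with $E=C\delta+C\sqrt{NJ/\delta}$.

*Step 3: comparison.* Since $\delta\le Nr$ and $w\le C$, in both cases $E$ also bounds the error in (5), after enlarging $C$. If $E<W$, take $Q$ from (7) and move it toward $A$ by at most $E$. This produces a point within $W$ of $A$ at which $D\ge W-2E$. Therefore $\Delta\le2E$, and the same inequality is trivial if $E\ge W$.

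In case 1 this reads $\Delta\le C_0\delta+C_0N\sqrt J/(w\delta)$, where we may take $C_0\ge1$. The choice $\delta=\min\{\sigma,\Delta/(2C_0)\}$ proves the claim. In case 2 it reads $\Delta\le C_0\delta+C_0\sqrt{NJ/\delta}$, and we choose $\delta=\Delta/(2C_0)$. ∎

**Corollary 1.** Let Assumption 1 hold. Let the leader fly a fixed maneuver, with $a_0\in L_2$ of compact support, from velocity $u_-$ to velocity $u_+$. Suppose that its heading increases by $2\phi>0$, and that either

- Assumption 2 holds and $\mathbf z\cdot u_+>0$, or
- $\ell(V)=\tau V$.

Then $J_N^*\ge cN^2$ for large $N$. In particular, some follower has $\|e_k\|+\|a_k\|\ge c\sqrt N$. If $u_+$ is interior to $\mathcal E$, then $J_N^*=\Theta(N^2)$.

*Proof.* Choose coordinates in which the straight parts of the ground track lie on the wedge $y=|x|\tan\phi$. Its normals are $\mathbf b_\pm=(\mp\sin\phi,\cos\phi,0)$, and above it $D(Q)=\min\{\mathbf b_-\cdot Q,\mathbf b_+\cdot Q\}$.

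Let $A$ lie on the outgoing leg at distance $\lambda'W$ from the corner, with $0<\lambda'<\tan\phi$. On the disk $|Q-A|\le W$ we have $\mathbf b_+\cdot Q\le W$, with equality only at $Q=A+W\mathbf b_+$. At that point,
$$\mathbf b_-\cdot Q=W(\lambda'\sin2\phi+\cos2\phi)<W .$$
By compactness and scaling, the defect of the wedge at $A$ is a fixed positive multiple of $W$. The actual track is a graph within bounded distance of the wedge, so
$$\Delta(A)\ge cW-C. \tag{8}$$
Theorem 1, with $\sigma=cN$ in the climbing case, gives the lower bound.

For the upper bound, put $p_k=p_0+k\,d(t)$. Keep $d=f(u_-)$ until the maneuver ends. Then move $d$ to $f(u_+)$ along a fixed smooth profile stretched over a time $KN$. We have $|k\dot d|\le C/K$, so velocities remain in $\mathcal E$ if the constant $K$ is large. Also $|k\ddot d|\le C/N$. Each $e_k$ is bounded and vanishes outside an interval of length $O(N)$. Hence $J=O(N^2)$. ∎

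### B. The length of level flight required by a turn

Let $\ell$ be constant. Fix $V>0$, $\lambda\ge0$, $0\le\gamma_0<\pi/2$, and $0<\phi<\pi/4$ with $r\tan\phi<\ell$. Consider a polygon of four legs whose directions $\mathbf t_1,\dots,\mathbf t_4$ are given by
$$(\chi,\gamma)=(-\phi,\gamma_0),\quad(-\phi,0),\quad(\phi,0),\quad(\phi,\gamma_0).$$
The outer legs are infinite, and each level leg has length $\lambda W$. Let $X(s)$ parametrize the polygon by arc length, with the turn at $s=0$. The leader flies the rounded route $p_0(t)=\int_{t-1}^tX(Vt')\,dt'$. Put
$$V_m=V\,\frac{\ell-r\tan\phi}{\ell+r\tan\phi}.$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\mathcal E$ contain all the velocities $V\mathbf t_i$ and $V_m\mathbf t_i$.

1. If $\lambda\ge\tan\phi$ or $\gamma_0=0$, then $J_N^*=O(N)$. In fact, $\|e_k\|+\|a_k\|$ can be bounded uniformly in $k$ and $N$.
2. If $\lambda<\tan\phi$, $\gamma_0>0$, and $V\mathbf t_4$ is interior to $\mathcal E$, then $J_N^*=\Theta(N^2)$.

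*Proof.* For statement 2, choose $\lambda<\lambda'<\tan\phi$ in (8). The leader climbs at rate $V\sin\gamma_0$ for a time $cN$ on both sides of $A$, so Theorem 1 gives $J\ge cN^2$. The maneuver lasts a time $O(N)$ and has $\|a_0\|\le C$. The upper bound in Corollary 1 therefore applies unchanged.

For statement 1 we may assume $\lambda\ge\tan\phi$, because the route does not depend on $\lambda$ when $\gamma_0=0$. All followers slow to $V_m$ when the leader turns, and each resumes speed $V$ at its own corner. Precisely, let $S(t)=Vt$ for $t\le0$ and $S(t)=V_mt$ for $t\ge0$. Set $t_k=k(\ell+r\tan\phi)/V$ and
$$\bar p_k(t)=\begin{cases}X(S(t)-k\ell)+kr\,\mathbf b_-,&t\le t_k,\\ X(Vt-k\ell)+kr\,\mathbf b_+,&t\ge t_k.\end{cases} \tag{9}$$

At $t=t_k$, the two arguments of $X$ are $\mp kr\tan\phi$. They lie on the level legs because $kr\tan\phi\le\lambda W$. With the leader's corner as origin, both expressions equal $(0,kr/\cos\phi,0)$. Thus $\bar p_k$ is continuous. Its velocity lies in $\mathcal E$ and is piecewise constant with at most four jumps.

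Suppose that $t\notin[t_{k-1},t_k]$, so aircraft $k-1$ and $k$ use the same line of (9). Their arguments of $X$ differ by $\ell$. Whenever both lie on the same leg,
$$\bar p_k-\bar p_{k-1}=-\ell\,\mathbf t_i+r\,\mathbf b_\pm=f(\dot{\bar p}_{k-1}).$$
This relation can fail only on $[t_{k-1},t_k]$ and on two intervals of length at most $\ell/V_m$.

Now put $p_k(t)=\int_{t-1}^t\bar p_k(t')\,dt'$, which agrees with the prescribed leader for $k=0$. Velocities remain in $\mathcal E$ by convexity. The accelerations are uniformly bounded, and $a_k$ and $e_k$ vanish outside a bounded number of intervals of bounded length. Since $p_k-p_{k-1}$ is uniformly Lipschitz, $e_k$ is bounded on those intervals. Hence $\|e_k\|+\|a_k\|\le C$. ∎

### C. Small perturbations of a straight climb

Consider identical followers that react only to their predecessors. Linearize about straight flight at a nonvertical velocity $u$, and let the stable transfer matrix $G$ map the position perturbation of one aircraft to that of the next.

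The steady response to $x+vt$ is $G(0)(x+vt)+G'(0)v$. A follower that settles in its slot behind every nearby straight flight must have the response $x+vt+f'(u)v$. Thus $G$ is admissible for the *headway matrix* $H=-f'(u)$. This includes the command-filtered planner of [2] under ideal tracking, since its filter and bank terms enter at order $s^2$. The norm $\|G^k\|_\infty$ is the $L_2$ gain from the leader's acceleration to that of aircraft $k$.

**Theorem 3.** Consider the slot (1) at speed $V$ and flight path angle $|\gamma|<\pi/2$.

1. If $\gamma\ne0$ or $V\ell'=\ell$, every admissible $G$ has $\Gamma_N(G)\ge c_G\sqrt N$. The order $\sqrt N$ is attained.
2. If $\gamma=0$ and $V\ell'\ne\ell$, then
$$\min_G\sup_N\Gamma_N(G)=q+\sqrt{1+q^2},\qquad q=\frac{r}{|\ell-V\ell'|}.$$

*Proof.* Differentiation gives
$$du=\mathbf t\,dV+V\cos\gamma\,\mathbf b\,d\chi+V\mathbf n\,d\gamma,$$
$$d\mathbf t=\cos\gamma\,\mathbf b\,d\chi+\mathbf n\,d\gamma,\qquad d\mathbf b=(-\cos\gamma\,\mathbf t+\sin\gamma\,\mathbf n)\,d\chi .$$
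In the orthonormal basis $(\mathbf t,\mathbf b,\mathbf n)$, with $\tau=\ell/V$,
$$H=\begin{pmatrix}\ell'&r/V&0\\0&\tau&0\\0&-(r/V)\tan\gamma&\tau\end{pmatrix}. \tag{10}$$
The eigenvalues are $\ell'\ge0$ and $\tau,\tau>0$. If $\ell'\ne\tau$ and $\gamma\ne0$, then $H-\tau I$ has rank two, so the double eigenvalue has only one eigendirection. If $\ell'=\tau$, then $H-\tau I$ is nonzero and has square zero. In either case $j=2$, and Lemma 1 proves statement 1.

In the remaining case $H$ is diagonalizable. The matrix $e^{i\theta H}$ has diagonal entries of modulus one. Its only other nonzero entry has modulus $x=q|e^{i\theta\ell'}-e^{i\theta\tau}|$. Its norm is $x/2+\sqrt{1+x^2/4}$, and the maximum of $x$ is $2q$. Lemma 1 proves statement 2. ∎

In particular, the criterion $\|G\|_\infty\le1$, which is met in [8] for a nonrotating offset, cannot be met for the slot (1). When $\ell'=0$, the optimal $G_*$ copies speed changes instantaneously. The lower bounds hold even with that idealization.

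### D. A modified slot

The altitude can be made to follow with a fixed time lag while the ground offset stays fixed. Delay-based spacing is used for a different purpose in road platoons [16]. For constants $\ell,\tau_0>0$, replace $f$ in (3) by
$$\tilde f(u)=-\ell\,\mathbf h+r\,\mathbf b-\tau_0(\mathbf z\cdot u)\,\mathbf z. \tag{11}$$
At ground speed $v$, this differs from the wind-frame slot with streamwise spacing $\ell/\cos\gamma$ by the vertical displacement $(\ell-\tau_0v)\tan\gamma$. The displacement vanishes in level flight and at the nominal ground speed $\ell/\tau_0$.

**Proposition 1.** For the slot (11), the best uniform string gain in every straight nonvertical flight is $r/\ell+\sqrt{1+r^2/\ell^2}$. If the leader adds a constant climb rate $w$ to the level turn of Theorem 2, there are follower trajectories with climb rate $w$ and $J=O(N)$.

*Proof.* In the basis $(\mathbf h,\mathbf b,\mathbf z)$, the headway matrix is
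$$\begin{pmatrix}0&r/v&0\\0&\ell/v&0\\0&0&\tau_0\end{pmatrix}.$$
The computation in Theorem 3 applies with $q=r/\ell$. For the turn, use the averaged ground trajectories (9) with $\gamma_0=0$, and give aircraft $k$ the altitude $w(t-k\tau_0)$. The vertical part of (11) then holds exactly. The horizontal parts and the accelerations are those of the level turn, and (2) bounds the bank term. ∎

## V. Numerical example

The following values come from the formulas above, and no simulation is involved. Take $\ell=36$ m, $r=9$ m and a wing span of $9.14$ m, as in [2]. In level flight, the best uniform string gain is $1.28$. For a $30^\circ$ turn, Theorem 2 gives $V_m=0.874V$ and a threshold level distance of $2.41N$ meters on each side of the corner.

Suppose that the same turn is instead flown in a $3^\circ$ climb with the slot (11) and $\tau_0=\ell/V$. While the followers fly at ground speed $V_m$, they are displaced vertically from the wind-frame slot by
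$$\frac{2r\ell\tan\phi}{\ell-r\tan\phi}\tan3^\circ=0.27\ \text{m}.$$
This is 3% of the span, within the 5% tolerance used in [2]. The obstruction therefore concerns accumulated error and effort, and it need not imply a large loss of drag benefit.

The obstruction is also asymptotic in $N$. For a single circular turn between straight legs, the disk defect is zero until $W$ exceeds the turn radius.

## VI. Conclusions

Slots fixed in the wind frame restrict where a long echelon can change altitude at bounded cost per aircraft. Within the stated envelope, a climbing turn toward the echelon has at least quadratic total cost for every controller. For a single turn at constant spacing, level flight over a distance $W\tan\phi$ on each side is the sharp remedy. In the linearized chain, the same coupling appears as a Jordan block and forces amplification of order $\sqrt N$.

Two questions remain open. Sufficiency of the disk condition has been proved only for the routes of Theorem 2. The climbing bound also uses the assumption that no follower descends, and the least cost without that assumption has not been determined.

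## Appendix A: Proof of Lemma 1

The spectral hypotheses make $G_*$ admissible. For any admissible $G$, we have $G(i\theta/N)^N\to e^{-i\theta H}$, which gives the lower bound in statement 1. Equality for $G_*$ follows from the average
$$G_*(i\omega)^k=\int_0^\infty\frac{t^{k-1}e^{-t}}{(k-1)!}\,e^{-i\omega tH}\,dt .$$

For the upper bound in statement 2, consider a Jordan block $hI+Z$ with $h>0$. On this block,
$$G_*(i\omega)^k=\sum_{l<j}\binom{-k}{l}(i\omega Z)^l(1+i\omega h)^{-k-l}.$$
We have $(1+h^2\omega^2)^{k+l}\ge\binom{k+l}{l}(h\omega)^{2l}$ and $\left|\binom{-k}{l}\right|\le\binom{k+l}{l}$. Term $l$ therefore has norm at most $h^{-l}\binom{k+l}{l}^{1/2}=O(k^{l/2})$. On the kernel of $H$, $G_*$ is the identity.

For the lower bound, we may assume that every $G(i\omega)$ has spectral radius at most one, since otherwise $\Gamma_N$ grows exponentially. Near $s=0$, write $G(s)=e^{-sK(s)}$, with $K$ analytic and $K(0)=H$. Let $h$ be an eigenvalue with a block of size $j$. Let $\Pi(s)$ be the Riesz projection of $K(s)$ for a small fixed circle about $h$, and put
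$$Y(s)=(K(s)-hI)\Pi(s).$$
This matrix is analytic and is real for real $s$. Moreover, $Y(0)$ is nilpotent and $Y(0)^{j-1}\ne0$.

We first show that every eigenvalue $\eta$ of $Y(i\omega)$ is $O(\omega)$ for small $\omega>0$. If $\eta\ne0$, then $e^{-i\omega(h+\eta)}$ is an eigenvalue of $G(i\omega)$, so $\operatorname{Im}\eta\le0$. The imaginary parts thus share a sign, and $\operatorname{tr}Y(i\omega)=O(\omega)$ shows that each is $O(\omega)$. The function $\operatorname{tr}(Y(s)^2)$ has real Taylor coefficients and vanishes at zero. Consequently,
$$\sum_\eta\big[(\operatorname{Re}\eta)^2-(\operatorname{Im}\eta)^2\big]=\operatorname{Re}\operatorname{tr}\big(Y(i\omega)^2\big)=O(\omega^2),$$
and the real parts are $O(\omega)$ as well.

For large $N$, take $n=\lfloor N/m\rfloor$, $\omega=\epsilon/\sqrt n$ and $B=-in\omega Y(i\omega)$. If the constant $\epsilon$ is small, the eigenvalues of $B$ have modulus at most $1/4$. Those of $e^B$ then lie in $|z-1|<1/3$, and $B=\log e^B$.

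Hermite interpolation of $(\log z)^{j-1}$ at these $m$ eigenvalues gives
$$B^{j-1}=\sum_{l=0}^{m-1}c_l\,e^{lB},\qquad |c_l|\le C .$$
The coefficient bound follows from Cauchy's formula for divided differences on $|z-1|=1/2$. Multiply this identity by $\Pi=\Pi(i\omega)$, and use
$$B\Pi=B,\qquad e^{lB}\Pi=e^{inl\omega h}G(i\omega)^{nl}\Pi .$$
Since $nl\le N$ and $\Gamma_N\ge1$, we obtain $\|B^{j-1}\|\le C\,\Gamma_N(G)$. Finally,
$$\|B^{j-1}\|=(\epsilon\sqrt n)^{j-1}\|Y(i\omega)^{j-1}\|\ge cN^{(j-1)/2}.$$
Smaller $N$ are covered by reducing $c_G$. ∎

## Appendix B: Proof of Lemma 2

By Assumption 1, $f$ is Lipschitz on $\mathcal E$ and $\cos\gamma$ is bounded away from zero. Put $d_k=p_k-p_{k-1}$ and $\tilde e_k=d_k-f(u_{k-1})$. Inequality (2) gives $\|\tilde e_k\|\le\|e_k\|+C\|a_{k-1}\|$. Taylor's formula gives
$$\dot d_k(t)=d_k(t+1)-d_k(t)-\int_0^1(1-s)(a_k-a_{k-1})(t+s)\,ds .$$
Since $\|d_k(\cdot+1)-d_k\|\le2\|\tilde e_k\|+C\|a_{k-1}\|$, it follows that
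$$\|\dot d_k\|\le C(\|e_k\|+\|a_{k-1}\|+\|a_k\|).$$

For $k-1<\kappa<k$, we have $\partial_\kappa P=d_k$ and $|U-u_{k-1}|\le|\dot d_k|$. Hence $|\rho|\le|\tilde e_k|+C|\dot d_k|$. Squaring, integrating and summing proves statement 1.

For statement 2, every path crosses the region between the two planes in time at most $CL$. The crossing times for all $\kappa\in[0,N]$ lie in a bounded set. We may therefore differentiate $M$ on each interval $(k-1,k)$ and integrate by parts in $t$ without boundary terms. The terms containing $\psi'$ cancel, leaving
$$M'(\kappa)=\int\psi(\xi)\big[(\nabla F\cdot\partial_\kappa P)(\nu\cdot U)-(\nu\cdot\partial_\kappa P)(\nabla F\cdot U)\big]\,dt .$$

Substitute $\partial_\kappa P=-\ell(|U|)U/|U|+r\mathbf b+\rho$ and integrate over $\kappa$, using the continuity of $M$. The multiple of $U$ contributes zero, and $r\mathbf b$ gives the main term of (4). The remaining integrand is bounded by $C\sup|\psi|\,|\rho|$ and is supported on a set of area at most $CNL$. The Cauchy–Schwarz inequality and statement 1 give the bound on $R$. ∎
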